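\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\exo}{\mathrm{exo}}
\newcommand{\eps}{\varepsilon}

\title{E-detectors under drift:\\ minimax delays and a two-thirds law}
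\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change detector should stay silent while the distribution of the data wanders inside the pre-change class. For convex classes this requirement is typically free. For nonconvex classes, such as independence, drift can reproduce the post-change data exactly. We study drift whose root-mean-square Hellinger speed is at most $\delta$, up to a fixed allowance for bursts, with iid post-change data. For weakly closed classes on a compact space that satisfy a connectivity condition, the minimax delay at average run length $1/\alpha$ is $(1/D_\delta+o(1))\log(1/\alpha)$ as $\alpha\to0$, whenever a certain information rate $D_\delta$ is positive. One e-detector attains this delay without knowing the post-change law. Our main result evaluates $D_\delta$ for slow drift, in exponential families with bounded statistics and in the nonparametric class of all product laws. With a positive allowance, and under boundedness and summability conditions on the post-change density,
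\[
D_\delta=D-\tfrac32(\Gamma\delta)^{2/3}+o(\delta^{2/3})\qquad(\delta\to0),
\]
where $D$ is the Kullback--Leibler distance to the class. The constant $\Gamma$ is explicit; for independence it is a sum over the canonical correlations. We find it both for exogenous drift and for drift that reacts to past observations. The second constant is strictly larger unless both vanish. The proofs construct e-values and least favorable drifts that match to this order. We also give a Shiryaev--Roberts recursion with a nonasymptotic delay bound.
\end{abstract}

\section{Introduction}

Consider a stream $X_1,X_2,\dots$ that is in control as long as each observation is drawn from some member of a class $\cC$ of distributions. After an unknown time $\nu$, the observations become iid from a law $Q$, independently of the past. Let $\cP$ be the set of laws that the whole stream may have when there is no change. A detection procedure is a stopping time $N\ge1$ for the natural filtration $(\mathcal F_n)$. It is \emph{valid at level $\alpha$} if its average run length (ARL) satisfies $\E_{\bP,\infty}N\ge1/\alpha$ for all $\bP\in\cP$. Its speed is measured by the delays of Lorden \cite{lorden} and Pollak \cite{pollak},
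\begin{align*}
\cJ_L(N)&:=\sup_{\bP\in\cP,\,\nu\ge0}\operatorname{ess\,sup}\E_{\bP,\nu,Q}\big[(N-\nu)_+\mid\mathcal F_\nu\big],\\
\cJ_P(N)&:=\sup_{\bP\in\cP,\,\nu\ge0}\E_{\bP,\nu,Q}[N-\nu\mid N>\nu]\ \le\ \cJ_L(N).
\end{align*}

The classical choice of $\cP$ uses the same member of $\cC$ at every time. This is hard to defend over a long monitoring period. Two signals may remain independent of each other while both of their distributions move. We ask how much delay it costs to remain valid under such movement, and which procedure pays the least.

\subsection{Prior work and our contributions}

Shin, Ramdas and Rinaldo \cite{srr} call a nonnegative adapted process $M$ an \emph{e-detector} for $\cP$ if $\E_{\bP,\infty}M_\tau\le\E_{\bP,\infty}\tau$ for all stopping times $\tau$ and all $\bP\in\cP$. They prove that
\begin{equation}\label{eq:stop}
N^*_\alpha:=\inf\{n\ge1:M_n\ge1/\alpha\}
\end{equation}
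is then valid. They also prove that the Shiryaev--Roberts (SR) recursion $M_n=L_n(M_{n-1}+1)$, $M_0=0$, is an e-detector whenever the \emph{baseline increments} $L_n\ge0$ have conditional mean at most one. Identical distribution plays no role in these facts. They point out that drift within the class can be accommodated, with independence as one of their examples.

Optimal delays are understood at two extremes. For iid pre-change data, the benchmark is $\log(1/\alpha)/D(Q\|\cC)$, where $D(Q\|\cC):=\inf_{P\in\cC}\KL(Q\|P)$. Ram and Ramdas \cite{ramramdas} prove this lower bound for every class. Ramdas \cite{ramdas} characterizes the rates that e-detectors attain in iid models, and shows that they reach the benchmark for weakly compact classes. At the other extreme, an adversary may choose a new member of $\cC$ at every step. The class is then effectively replaced by its convex hull, as in adversarial hypothesis testing \cite{brandao}. Robust detection for nonstationary data works in this regime, by means of least favorable distributions \cite{hou,liang}.

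\paragraph*{Limitations of prior work.}
The two extremes agree for convex classes, but for nonconvex classes they can be far apart. The closed convex hull of the product laws contains every law. The independence test of Podkopaev et al.\ \cite{podkopaev}, on which the example in \cite{srr} relies, tolerates drift under an exchangeability condition on consecutive observations. That condition can fail when both marginals move at every step, however slowly. We know of no earlier result that gives the optimal delay for a nonconvex class as a function of the speed of drift.

\paragraph*{Our contributions.}
We bound the root-mean-square Hellinger speed of the drift by $\delta$, with a fixed allowance $B$ for bursts. The drift is either \emph{predictable}, so that it may react to past data, or \emph{exogenous}.
\begin{enumerate}
\item For weakly closed classes on a compact space that satisfy a connectivity condition, we identify the first-order minimax delay at every $\delta>0$. A single e-detector attains it without knowledge of $Q$ (Theorem~\ref{thm:general}).
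\item We extend baseline increments to nonconvex classes. This gives an SR recursion that is valid under predictable drift, with a nonasymptotic delay bound (Theorem~\ref{thm:recursion}).
\item Our main result (Theorem~\ref{thm:main}) treats exponential families with bounded statistics and the class of all product laws, under the conditions on $Q$ in Section~\ref{sec:models}. For $B>0$, slow drift removes $\frac32(\Gamma\delta)^{2/3}+o(\delta^{2/3})$ nats of information per observation. We compute $\Gamma$ for both kinds of drift. In the independence problem, the pre-change marginals need no densities or smoothness.
\end{enumerate}

Several ingredients come from elsewhere. The first item adapts the block constructions of \cite{ramdas} and the duality between e-values and information projections \cite{safe,numeraire}. The second uses the dynamic regret argument for online gradient descent \cite{zinkevich}, and the exponent $2/3$ is familiar from tracking problems (see, e.g., \cite{baby}). For iid exponential families, the role of overdispersion in the form of the optimal e-value was identified in \cite{simplecase,generalcase}. Our exogenous constant comes from a water-filling calculation in the spirit of Pinsker \cite{pinsker}. Our predictable constant uses a quadratic potential, as in risk-sensitive control \cite{jacobson}, and an expanding map, as in feedback coding \cite{sk,posterior}.

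\subsection{Example: two independent coins that look correlated}\label{sec:coins}

Let $X_t=(Y_t,Z_t)\in\{-1,1\}^2$ record two coins. They are independent before the change and have the law $Q(y,z)=(1+\rho yz)/4$ afterwards. Small movements of their biases can conceal this change completely.

\begin{proposition}\label{prop:coins}
Let $0<\rho\le1/12$ and let $\theta_1$ be uniform on $[-\sqrt{3\rho},\sqrt{3\rho}]$. Given $\theta_t$ and the past, toss the two coins independently with mean $\theta_t$, and set
\[
\theta_{t+1}=\theta_t-\frac{3\rho-\theta_t^2}{1+\rho Y_tZ_t}\Big(\frac{Y_t+Z_t}2+\frac{\theta_tY_tZ_t}3\Big).
\]
Then $|\theta_t|\le1/2$ and $|\theta_{t+1}-\theta_t|\le4\rho$, and the pairs $(Y_t,Z_t)$ are iid with law $Q$.
\end{proposition}

Any procedure that is valid for this pre-change process has delay at least $1/\alpha$. Section~\ref{sec:examples} returns to the coins when the drift is slower.

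\paragraph*{Paper outline.}
Section~\ref{sec:general} defines the drift models and determines the minimax delay. Section~\ref{sec:recursion} develops the recursive e-detector. Section~\ref{sec:main} states the two-thirds law, and Section~\ref{sec:examples} applies it. A discussion follows. The proofs are in the appendices.

\section{Sequential change detection under drift}\label{sec:general}

\subsection{Problem setup}

Let $\cX$ be a compact metric space, and let $\cC$ be a nonempty, weakly closed set of Borel probability measures on $\cX$. We scale the Hellinger distance as
\[
d(P,P')^2:=4\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2 .
\]
With this scaling, the length of a smooth curve of laws is its length in the Fisher metric. By the Cauchy--Schwarz inequality, every bounded $f$ satisfies
\begin{equation}\label{eq:hell}
\Big|\int f\,d(P-P')\Big|\le d(P,P')\Big(\int f^2\,\frac{d(P+P')}2\Big)^{1/2}\le d(P,P')\,\|f\|_\infty .
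\end{equation}

\begin{definition}[Drift]
A \emph{predictable drift} is a sequence of random elements $P_1,P_2,\dots$ of $\cC$, defined jointly with the data, such that $X_t$ has conditional law $P_t$ given $\cG_{t-1}:=\sigma(P_1,X_1,\dots,P_{t-1},X_{t-1},P_t)$. It is \emph{exogenous} if, given the entire sequence $(P_t)$, the observations are independent with laws $P_t$. For $\delta>0$ and $B\ge0$, it is \emph{admissible} if, almost surely,
\begin{equation}\label{eq:budget}
\sum_{t=j}^{n-1}d(P_t,P_{t+1})^2\le(n-j)\delta^2+B\qquad\text{for all }j<n.
\end{equation}
For $\bullet\in\{\pred,\exo\}$, let $\cP^\bullet_\delta$ be the set of laws of $(X_t)$ under admissible drifts of type $\bullet$.
\end{definition}

The laws $P_t$ are not observed. The allowance $B$ is fixed throughout and is omitted from the notation. When $B=0$, condition \eqref{eq:budget} is a speed limit on every step. Exogenous drift includes deterministic trends. Predictable drift also includes feedback, as when a system is adjusted in response to its own output.

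\subsection{What replaces the Kullback--Leibler distance?}

\begin{definition}[Information rate under drift]
A \emph{block e-value} of length $w$ is a Borel function $E:\cX^w\to(0,\infty)$ with bounded logarithm such that $\E_{\bP}E(X_1,\dots,X_w)\le1$ for all $\bP\in\cP_\delta^\bullet$. Writing $\E_Q$ for expectation under iid sampling from $Q$, set
\[
D_\delta^\bullet(Q):=\sup_{w,E}\ \frac1w\,\E_Q\log E .
\]
\end{definition}

\begin{proposition}\label{prop:rate}
We have $D(Q\|\overline{\mathrm{conv}}\,\cC)\le D^\pred_\delta(Q)\le D^\exo_\delta(Q)\le D(Q\|\cC)$. Both rates converge to $D(Q\|\cC)$ as $\delta\to0$.
\end{proposition}

\subsection{The minimax delay}

For the lower bound, nature must be able to return to a reference law. We call $\cC$ \emph{$Q$-connected} if there is $P_*\in\cC$ with the following property. For every $\delta>0$, there are Borel maps $\pi_0,\dots,\pi_r:\cC\to\cC$, with $r\ge1$, such that for all $P\in\cC$,
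\[
\pi_0P=P,\qquad\pi_rP=P_*,\qquad d(\pi_{i-1}P,\pi_iP)\le\delta,
\]
and $\sup_{P\in\cC,\,i\ge1}\KL(Q\|\pi_iP)<\infty$.

\begin{theorem}\label{thm:general}
Fix $\delta>0$, $B\ge0$ and a type of drift, and let $\cP=\cP_\delta^\bullet$. There is one e-detector whose procedures \eqref{eq:stop} satisfy, for every $Q$,
\[
\limsup_{\alpha\to0}\frac{\cJ_L(N^*_\alpha)}{\log(1/\alpha)}\le\frac1{D_\delta^\bullet(Q)} .
\]
If $\cC$ is $Q$-connected, then every family of procedures $N_\alpha$ valid at level $\alpha$ satisfies
\[
\liminf_{\alpha\to0}\frac{\cJ_P(N_\alpha)}{\log(1/\alpha)}\ge\frac1{D_\delta^\bullet(Q)} .
\]
Here $1/0=\infty$.
\end{theorem}

This reduces the problem to understanding $D_\delta^\bullet$, which is an optimization over blocks of every length. The rest of the paper makes it explicit for slow drift.

\section{Recursive e-detectors from compensated baselines}\label{sec:recursion}

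\subsection{Compensating a likelihood ratio}

A function $\ell$ with $\int\ell\,dP\le1$ on $\cC$ satisfies the same inequality on the convex hull of $\cC$. For independence this forces $\ell\le1$, so ordinary baseline increments are powerless. We therefore let the unknown law select a correction.

\begin{definition}[Compensated baseline]
Let $\ell>0$ be a Borel function with bounded logarithm, and let $S$ be a bounded Borel map from $\cX$ to a separable Hilbert space. Put
\[
G_P(a):=\log\int\ell\,e^{-\langle a,S\rangle}\,dP+\tfrac12\|a\|^2 .
\]
The pair $(\ell,S)$ is a \emph{compensated baseline} for $\cC$ if $\min_aG_P(a)\le0$ for every $P\in\cC$.
\end{definition}

Taking $S=0$ gives back a baseline increment. In general the minimizer $a$ depends on $P$, and a moving average can track it.

\subsection{The recursion and its delay}

Let $\sigma:=\sup_x\|S(x)\|$ and $C:=2\sigma e^{2\sigma^2}\sup\ell/\inf\ell$. Choose $\eta\in(0,1)$ and put $b_\eta:=2\sigma^2/\eta+C^2B/(2\eta^2)$. Starting from $m_0=0$ and $M_0=0$, and writing $S_n=S(X_n)$, define
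\begin{align}
m_n&=(1-\eta)m_{n-1}+\eta S_n,\qquad h_n=\tfrac{1-\eta}2\|S_n-m_{n-1}\|^2-\tfrac12\|S_n\|^2,\label{eq:h}\\
M_n&=\ell(X_n)\exp\Big(h_n-\frac{C^2\delta^2}{2\eta^2}\Big)\big[M_{n-1}+e^{-b_\eta}\big].\label{eq:rec}
\end{align}

\begin{theorem}\label{thm:recursion}
If $(\ell,S)$ is a compensated baseline, then \eqref{eq:rec} is an e-detector for $\cP_\delta^\pred$. If also $\int S\,dQ=0$, then for every $\alpha\in(0,1)$,
\[
\cJ_L(N_\alpha^*)\le\frac{\log(1/\alpha)+b_\eta+\log\|\ell\|_\infty+2\sigma^2}{\int\log\ell\,dQ-\eta\sigma^2/2-C^2\delta^2/(2\eta^2)},
\]
provided that the denominator is positive.
\end{theorem}

The choice $\eta=\delta^{2/3}$ makes the loss in the denominator $O(\delta^{2/3})$. Next we find when a loss of this order is necessary, and its exact size.

\section{The two-thirds law}\label{sec:main}

\subsection{Two models}\label{sec:models}

In both models below, $Q\notin\cC$. We write $P_*$ for the minimizer of $\KL(Q\|P)$ over $\cC$, $\ell$ for $dQ/dP_*$, and $D$ for $D(Q\|\cC)=\int\log\ell\,dQ$.

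\paragraph*{Model I: exponential families.}
The class $\cC$ consists of the laws proportional to $e^{\vartheta\cdot t(x)}\mu(dx)$, with $\vartheta$ in a compact convex subset of $\mathbb R^k$. Here $\mu$ is a probability measure, and $t$ is bounded with nonsingular covariance under $\mu$. The law $Q$ has a $\mu$-density bounded away from $0$ and $\infty$. Its mean $\int t\,dQ$ is matched by a member $P_*$ whose parameter is an interior point. Define $\rho_1,\dots,\rho_k$ by letting $1+\rho_i$ be the eigenvalues of $\Cov_{P_*}(t)^{-1}\Cov_Q(t)$.

\paragraph*{Model II: independence.}
The observation is a pair $X=(Y,Z)$, and $\cC$ consists of \emph{all} product laws. Then $P_*=Q_Y\otimes Q_Z$, and $D$ is the mutual information. We assume that $\ell$ has a version that is bounded away from zero and has the singular expansion
\begin{equation}\label{eq:svd}
\ell(y,z)=1+\sum_{j\ge1}\rho_jf_j(y)g_j(z),\qquad\sum_{j\ge1}\rho_j\big(\|f_j\|_\infty^2+\|g_j\|_\infty^2\big)<\infty .
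\end{equation}
The sum may be finite. The $\rho_j>0$ are the canonical correlations of $Q$. The functions $f_j$ and $g_j$ are centered and orthonormal under $Q_Y$ and $Q_Z$, respectively. This assumption concerns $Q$ only. It holds for every positive law on a finite table and for every positive $C^\infty$ density on a product of closed cubes (Appendix~\ref{app:rest}).

\begin{proposition}\label{prop:models}
In both models, $\cC$ is $Q$-connected, and there is a compensated baseline $(\ell,S)$ with $\ell=dQ/dP_*$ and $\int S\,dQ=0$.
\end{proposition}

Thus Theorems~\ref{thm:general} and~\ref{thm:recursion} both apply.

\subsection{The exact cost of slow drift}

For $\rho>0$, let $p(\rho)\in(0,1)$ be the solution of $(1+p)^3=(1+\rho)(1-p)$, and define
\begin{align}
\gamma^\pred(\rho)&:=\max_{0\le p\le1}\Big\{\frac{(1+\rho)p}{(1+p)^2}-p\Big\}=\frac{2p(\rho)^2}{1-p(\rho)},\label{eq:gpred}\\
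\gamma^\exo(\rho)&:=\frac{(3+\rho)\arctan\sqrt\rho-3\sqrt\rho}{2\pi}.\label{eq:gexo}
\end{align}
Set $\Gamma^\bullet:=\sum_{i:\,\rho_i>0}\gamma^\bullet(\rho_i)$, which is finite in both models.

\begin{theorem}[Two-thirds law]\label{thm:main}
In Model I or II, fix $B>0$ and $\bullet\in\{\pred,\exo\}$. As $\delta\to0$,
\begin{equation}\label{eq:main}
D_\delta^\bullet(Q)=D-\tfrac32\big(\Gamma^\bullet\delta\big)^{2/3}+o(\delta^{2/3}).
\end{equation}
Consequently, for $\cJ\in\{\cJ_L,\cJ_P\}$, with the infimum over all procedures valid at level $\alpha$ for $\cP_\delta^\bullet$,
\[
\lim_{\alpha\to0}\frac{\inf_N\cJ(N)}{\log(1/\alpha)}=\frac1{D-\frac32(\Gamma^\bullet\delta)^{2/3}+o(\delta^{2/3})}.
\]
If $B=0$ and some $\rho_i$ is positive, then $D-D_\delta^\bullet(Q)$ still has exact order $\delta^{2/3}$.
\end{theorem}

The constant does not depend on $B>0$. It does depend on whether the drift can see the data.

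\begin{proposition}\label{prop:strict}
For every $\rho>0$ we have $0<\gamma^\exo(\rho)<\gamma^\pred(\rho)$. As $\rho\to0$, $\gamma^\pred(\rho)\sim\rho^2/8$ and $\gamma^\exo(\rho)\sim2\rho^{5/2}/(15\pi)$.
\end{proposition}

\subsection{Optimal bets and least favorable drifts}\label{sec:form}

We describe the objects that the proof constructs. Each $\rho_i$ belongs to a score $s_i$ of the class at $P_*$, with variance $1$ under $P_*$ and $1+\rho_i$ under $Q$. In Model II, $s_j=(f_j+g_j)/\sqrt2$. When $\Gamma^\bullet>0$, the relevant time scale is $1/\eta$, where $\eta=(\delta^2/\Gamma^\bullet)^{1/3}$.

Under predictable drift, let $m_{i,t}=(1-\eta)m_{i,t-1}+\eta s_i(X_t)$ and $p_i=p(\rho_i)$. The leading part of the optimal increment is
\begin{equation}\label{eq:bet}
\ell(X_t)\exp\Big\{-\sum_{i:\,\rho_i>0}\frac{2p_i}{(1+p_i)^2}\,m_{i,t-1}s_i(X_t)-\eta\Gamma^\pred-\frac{\delta^2}{2\eta^2}\Big\}.
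\end{equation}
The sum has mean zero under $Q$, and the two constants add up to the loss in \eqref{eq:main}. We do not claim that \eqref{eq:bet} alone is valid. The proof perturbs its coefficients, adds boundary terms, and uses \eqref{eq:h} to control laws far from $P_*$. These changes cost $o(\delta^{2/3})$ per observation.

The least favorable predictable drift follows a two-sided moving average of the scores, and so appears to look ahead. Nature achieves this by guessing one real number per score at the start of a block. An expanding map then uncovers the digits of the guess as data arrive. A correct guess costs $p_i\eta$ nats per observation.

Under exogenous drift, the optimal bet penalizes the periodogram of $s_i(X_t)$ at frequencies below $\eta\sqrt{\rho_i}$. The least favorable drift is a random trigonometric polynomial in the same band.

\section{Application to two examples}\label{sec:examples}

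\subsection{The two coins revisited}

The law $Q$ of Section~\ref{sec:coins} falls under Model II, with the single canonical correlation $\rho$. For $\rho=0.2$, we get $D\approx0.0201$, $\Gamma^\exo\approx6.5\times10^{-4}$ and $\Gamma^\pred\approx4.5\times10^{-3}$. For $B>0$, drift multiplies the first-order minimax delay by $1+c\,\delta^{2/3}+o(\delta^{2/3})$. Here $c\approx0.56$ for exogenous drift and $c\approx2.0$ for predictable drift. By Proposition~\ref{prop:strict}, the ratio of these two costs tends to infinity as $\rho\to0$.

\subsection{Binomial counts with a drifting success probability}

Let $\cC$ consist of the laws $\mathrm{Bin}(n,u)$, with $u$ in a closed subinterval of $(0,1)$. Let $Q\notin\cC$ have full support and mean $nu_*$, with $u_*$ an interior point. Model I applies with
\[
\rho=\frac{\Var_Q(X)}{nu_*(1-u_*)}-1 .
\]
If the change makes the counts overdispersed, drift costs order $\delta^{2/3}$. Otherwise $\Gamma^\bullet=0$, and the cost is $o(\delta^{2/3})$. Nonconvexity alone is therefore not enough to produce the loss.

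\section{Discussion}

\subsection{A betting interpretation}

A skeptic who bets $\ell$ is accidentally rewarded when the law moves away from $P_*$ along an overdispersed score. At displacement $\theta$, the reward is about $\rho_i\theta^2/2$. The sum in \eqref{eq:bet} is a hedge against this reward: it bets that the score will oppose its recent average. A fast average is noisy, which costs $\eta\Gamma$. A slow average can be outrun, which costs $\delta^2/(2\eta^2)$. The lower bound shows that no valid procedure, whether or not it is built from bets, improves on this balance.

\subsection{Future directions}

Our optimality statements let $\alpha\to0$ first and $\delta\to0$ second. Validity is nonasymptotic, but the constants in Theorem~\ref{thm:recursion} are conservative, and we have not studied performance at moderate $\alpha$. The exact constant for $B=0$ remains open, as do curved families, unbounded scores and log-concave classes. It would also be useful to locate the speed at which $D_\delta^\bullet$ first vanishes. Proposition~\ref{prop:coins} gives only an upper bound for it, in one example.

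\section{Summary}

Under a drift budget and a connectivity condition, e-detectors attain the first-order minimax delay among all procedures that control the ARL. In Models I and II, with a positive allowance for bursts, slow drift lowers the information rate by $\frac32(\Gamma\delta)^{2/3}+o(\delta^{2/3})$. The constant is determined by the overdispersed scores and by whether the drift can react to the data.

\appendix

\section{Proofs for Sections 1 to 3}

Throughout, $K$ and $c$ denote positive constants whose values may change. For a block of length $w$, we write $\cE:=\sum_{t<w}d(P_t,P_{t+1})^2$. We often use the following identity. If the $\xi_t$ are bounded and $\cG_t$-measurable, then
\begin{equation}\label{eq:norm}
\exp\Big(\sum_{t\le w}\xi_t\Big)=\cM\exp\Big(\sum_{t\le w}\log\E[e^{\xi_t}\mid\cG_{t-1}]\Big),\qquad\text{where }\cM\ge0,\ \E\cM=1 .
\end{equation}

\subsection{Proofs for statements in Sections 1 and 2}

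\begin{proof}[Proof of Proposition~\ref{prop:coins}]
This is posterior matching \cite{posterior}. Put $a=\sqrt{3\rho}\le1/2$. Suppose that $\theta_t$ is uniform on $[-a,a]$ given the past observations. Its mean is $0$ and its variance is $\rho$, so the next pair has conditional law $Q$. Given also that this pair equals $(y,z)$, the density of $\theta_t$ is $(1+\theta y)(1+\theta z)/(2a(1+\rho yz))$. Let $F$ be the corresponding distribution function. Integration shows that $\theta_{t+1}=-a+2aF(\theta_t)$, which is again conditionally uniform on $[-a,a]$. Finally, $|\theta_{t+1}-\theta_t|\le3\rho\cdot\frac76\cdot\frac{12}{11}<4\rho$.
\end{proof}

\begin{lemma}\label{lem:tools}
Fix a type of drift, and let $\mathcal R_w$ be the set of laws of $(X_1,\dots,X_w)$ under $\cP_\delta^\bullet$.
\begin{enumerate}
\item[(a)] There is a countable set of block e-values of length $w$, not depending on $Q$, over which $\sup\E_Q\log E=\min_{R\in\mathcal R_w}\KL(Q^w\|R)$. No block e-value of length $w$ does better.
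\item[(b)] If a stream of iid blocks of length $w$ with law $R$ belongs to $\cP_\delta^\bullet$, then $D_\delta^\bullet(Q)\le\KL(Q^w\|R)/w$.
\item[(c)] Let $E$ be a function on $\cX^w$ with bounded logarithm, and let $\lambda\ge0$. If $\E[Ee^{-\lambda\cE}]\le1$ for every drift of type $\bullet$, admissible or not, then $D_\delta^\bullet(Q)\ge w^{-1}\E_Q\log E-\lambda\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditionally on the past, a drift continues as a drift of the same type, and admissibility is preserved. (In the exogenous case, condition on the whole path as well.) Hence the inequality that defines a block e-value, and the inequality in (c), hold conditionally on the past for every later block.

(a) Consider the joint laws of $(P_t,X_t)_{t\le w}$ on the compact space $(\cC\times\cX)^w$. Condition \eqref{eq:budget} defines a closed set, because $d$ is weakly lower semicontinuous. The drift property says that $\E[g\cdot(f(X_t)-\int f\,dP_t)]=0$ for all continuous $f$ and all continuous functions $g$ of the conditioning variables. These constraints are linear and closed. Every finite admissible path extends by staying constant. So $\mathcal R_w$ is convex and compact.

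We have $\KL(Q^w\|R)=\sup_f\{\E_Qf-\int e^fdR+1\}$ over continuous $f$. The expression in braces is concave in $f$, and affine and continuous in $R$. Sion's minimax theorem \cite{sion} and the bound $1-y\le-\log y$ give
\[
\min_{R\in\mathcal R_w}\KL(Q^w\|R)\le\sup_f\E_Q\log E_f,\qquad E_f:=\frac{e^f}{\max_{R\in\mathcal R_w}\int e^fdR}.
\]
Each $E_f$ is a block e-value, and a countable uniformly dense set of functions $f$ suffices. Conversely, the Gibbs inequality $\E_Q\log E\le\KL(Q^w\|R)+\log\int E\,dR$ applies to every block e-value.

(b) If $E$ is a block e-value of length $n$, the product of $w$ consecutive copies has mean at most one under $R^n$. The Gibbs inequality gives $w\,\E_Q\log E\le n\,\KL(Q^w\|R)$.

(c) By \eqref{eq:budget}, the product of $k$ consecutive copies of $E$, multiplied by $e^{-\lambda(kw\delta^2+B)}$, is a block e-value. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
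The first inequality is Lemma~\ref{lem:tools}(a) with $w=1$. The second holds because $\cP_\delta^\exo\subset\cP_\delta^\pred$. The third is Lemma~\ref{lem:tools}(b) for constant paths.

Now fix $D'<D(Q\|\cC)$. For each $P\in\cC$ there is a continuous $f$ with $\int f\,dQ>D'$ and $\int e^fdP<1$. By compactness, finitely many such functions $f_1,\dots,f_k$ cover $\cC$. Put $E=\exp(\min_i\sum_{t\le w}f_i(X_t)-1)$. Given a drift, let $i$ be the first index that covers $P_1$. By \eqref{eq:hell},
\[
\sum_{t\le w}\log\int e^{f_i}dP_t\le K\sum_{t\le w}d(P_t,P_1)\le Kw\sqrt{w\cE}\le1+K^2w^3\cE .
\]
By \eqref{eq:norm}, Lemma~\ref{lem:tools}(c) applies with $\lambda=K^2w^3$. The law of large numbers gives $\E_Q\log E>wD'$ for a large $w$. Fix that $w$ and let $\delta\to0$.
\end{proof}

The lower bound uses the iid result of Lorden and Lai, in the form given by \cite[Theorem 1]{ramramdas}.

\begin{fact}\label{fact:iid}
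Let the observations be iid from $R$ before the change and iid from $R'$ after it, with $0<\KL(R'\|R)<\infty$. Stopping times $N_\gamma$ with ARL at least $\gamma$ satisfy $\liminf_{\gamma\to\infty}\cJ_P(N_\gamma)/\log\gamma\ge1/\KL(R'\|R)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} For a block e-value $E$ of length $w$, run the SR recursion $W_k=E_k(W_{k-1}+1)$, $W_0=0$, on consecutive blocks. Set $M_n^E=W_{n/w}$ if $w$ divides $n$, and $M_n^E=0$ otherwise. If $\tau$ is a stopping time, then $\lceil\tau/w\rceil$ is a stopping time for the blocks. So
\[
\E M^E_\tau\le\E W_{\lceil\tau/w\rceil}\le\E\lceil\tau/w\rceil\le\E\tau .
\]
Let $M=\sum_E\omega_EM^E$, where the positive weights $\omega_E$ sum to one and $E$ ranges over the countable sets of Lemma~\ref{lem:tools}(a), for all $w$. This is an e-detector.

Fix such an $E$ with $\E_Q\log E>0$. After the change, wait for the next block boundary. The procedure stops no later than the time at which the subsequent sum of the iid terms $\log E_k$ reaches $\log(1/(\alpha\omega_E))$. Wald's identity gives
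\[
\cJ_L(N_\alpha^*)\le w+w\,\frac{\log(1/(\alpha\omega_E))+\|\log E\|_\infty}{\E_Q\log E}.
\]
Let $\alpha\to0$ and optimize over $E$.

\emph{Lower bound.} Connectivity implies $D_\delta^\bullet(Q)\le\KL(Q\|P_*)<\infty$. For each $w$, Lemma~\ref{lem:tools}(a) provides an admissible drift $P_1,\dots,P_w$ whose data law $R_0$ satisfies $\KL(Q^w\|R_0)\le wD_\delta^\bullet(Q)$. Extend it to the path
\[
\underbrace{P_*,\dots,P_*}_{\lceil B/\delta^2\rceil+1},\ \pi_{r-1}P_1,\dots,\pi_1P_1,\ P_1,\dots,P_w,\ \pi_1P_w,\dots,\pi_{r-1}P_w .
\]
Draw the added observations independently, given the original path and data. This is a drift of the same type. Its length is $w'=w+n_0$, where $n_0$ does not depend on $w$.

Independent repetitions of this path are admissible. Indeed, consider the sum of $d(P_t,P_{t+1})^2-\delta^2$ over a window. Each central part that meets the window contributes at most $B$. The stay at $P_*$ between two central parts contributes at most $-B$. All other steps contribute at most zero.

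Let $R$ be the law of the extended block. Given the central observations, the added ones follow a mixture of products of laws $\pi_iP$ with $i\ge1$. The chain rule and convexity give $\KL(Q^{w'}\|R)\le wD_\delta^\bullet(Q)+K$, with $K$ free of $w$. If this divergence is zero, then $\cJ_P(N_\alpha)\ge1/\alpha$. Otherwise apply Fact~\ref{fact:iid} to the blocks and to $\lceil N_\alpha/w'\rceil$. This stopping time has ARL at least $1/(\alpha w')$ and delay at most $\cJ_P(N_\alpha)/w'+1$. The limit inferior in the theorem is thus at least $w/(wD_\delta^\bullet(Q)+K)$. Let $w\to\infty$.
\end{proof}

\subsection{Proofs for statements in Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:recursion}]
The function $G_P$ is $1$-strongly convex with a Lipschitz gradient. Its minimizer $a_P$ is the limit of gradient descent, and so is measurable in $P$. It satisfies
\begin{equation}\label{eq:foc}
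a_P=\int S\,dR,\qquad\text{where }dR\propto\ell\,e^{-\langle a_P,S\rangle}dP .
\end{equation}
In particular $\|a_P\|\le\sigma$. Let $g=\ell e^{-\langle a_{P'},S\rangle}$. Strong convexity, \eqref{eq:foc} for $P'$, and \eqref{eq:hell} give
\[
\|a_P-a_{P'}\|\le\|\nabla G_P(a_{P'})\|=\frac{\|\int(S-a_{P'})g\,d(P-P')\|}{\int g\,dP}\le C\,d(P,P').
\]
Write $a_t=a_{P_t}$. Since $m_t$ is a convex combination of $m_{t-1}$ and $S_t$, expanding the squares gives
\[
h_t=-\langle a_t,S_t\rangle+\tfrac12\|a_t\|^2+\frac{(1-\eta)\|m_{t-1}-a_t\|^2-\|m_t-a_t\|^2}{2\eta}.
\]
Also $(1-\eta)\|m_t-a_{t+1}\|^2\le\|m_t-a_t\|^2+\|a_{t+1}-a_t\|^2/\eta$. Put $\xi_t=\log\ell(X_t)-\langle a_t,S_t\rangle+\frac12\|a_t\|^2$. Telescoping yields, along every path,
\begin{equation}\label{eq:path}
\sum_{t=j}^n\big(\log\ell(X_t)+h_t\big)\le\sum_{t=j}^n\xi_t+\frac{2\sigma^2}\eta+\frac{C^2}{2\eta^2}\sum_{t=j}^{n-1}d(P_t,P_{t+1})^2 .
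\end{equation}
Under \eqref{eq:budget}, it follows that $M_n\le\sum_{j\le n}\prod_{t=j}^ne^{\xi_t}$. Since $\E[e^{\xi_t}\mid\cG_{t-1}]=e^{G_{P_t}(a_t)}\le1$, the right side is an SR e-detector in the filtration $(\cG_t)$. This proves the first claim.

After the change, the terms $\log\ell(X_t)+h_t-C^2\delta^2/(2\eta^2)$ are at most $\log\|\ell\|_\infty+2\sigma^2$. Because $\int S\,dQ=0$, their conditional means are at least the denominator in the theorem. The procedure has stopped by the time their sum from $\nu+1$ onward reaches $\log(1/\alpha)+b_\eta$. Optional stopping gives the bound.
\end{proof}

\section{Proofs for Section 4}

\subsection{Structure shared by the two models}

In Model I, choose affine functions $s_1,\dots,s_k$ of the statistic $t$ that diagonalize both covariances, and set $c_i=1$. In Model II, set $s_{\pm j}=(f_j\pm g_j)/\sqrt2$, $\rho_{-j}=-\rho_j$ and $c_{\pm j}=\rho_j$. In both cases the $s_i$ are centered under $P_*$ and under $Q$, and
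\[
\int s_is_j\,dP_*=\mathbf 1_{i=j},\qquad\int s_is_j\,dQ=(1+\rho_i)\mathbf 1_{i=j},\qquad\sum_ic_i\|s_i\|_\infty^2<\infty,\qquad|\rho_i|\le K_0c_i
\]
for a constant $K_0>0$. In particular $\sum_ic_i<\infty$. For finitely many scores and small $\vartheta$, the law $dP_\vartheta=e^{\vartheta\cdot s-\psi(\vartheta)}dP_*$ belongs to $\cC$, where $\psi$ is the normalizer.

For sequences indexed by $i$, we write
\[
|x|^2=\sum_ic_ix_i^2,\qquad|a|_*^2=\sum_ia_i^2/c_i,\qquad\|a\|_2^2=\sum_ia_i^2,\qquad a\cdot x=\sum_ia_ix_i .
\]
Other products of sequences are coordinatewise. Put $\theta_P=\int s\,dP$.

\begin{lemma}\label{lem:structure}
In both models there is a bounded $S$ with $\int S\,dQ=0$ such that $\Delta(P):=\|\int S\,dP\|/\sigma$ has the following properties.
\begin{enumerate}
\item[(a)] For all $P\in\cC$, we have $\min_aG_P(a)\le-c\,\Delta(P)^2$ and $|\theta_P|\le K\Delta(P)$.
\item[(b)] Write $\theta=\theta_P$. As $\Delta(P)\to0$ in $\cC$,
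\[
\int\ell\,dP=1+\tfrac12\sum_i\rho_i\theta_i^2+o(|\theta|^2),\qquad\Big|\int\ell s\,dP-(1+\rho)\theta\Big|=o(|\theta|).
\]
Also $\int s_is_j\,dP\to\mathbf 1_{i=j}$ and $\int\ell s_is_j\,dP\to(1+\rho_i)\mathbf 1_{i=j}$ for all $i,j$.
\end{enumerate}
\end{lemma}

By \eqref{eq:hell}, $\Delta$ is $1$-Lipschitz with respect to $d$.

\begin{proof}
\emph{Model I.} Every member of $\cC$ has the form $P_\vartheta$, with $\vartheta$ in a compact convex set. On this set, $\nabla^2\psi$ lies between positive multiples of the identity. So $\psi(\vartheta)\ge c|\vartheta|^2$, and $\theta=\nabla\psi(\vartheta)$ has norm comparable to $|\vartheta|$. Take $S=Ks$ with $K$ large. Then $G_P(\vartheta/K)=-\psi(\vartheta)+|\vartheta|^2/(2K^2)$, which gives (a). For (b), expand $\ell\,dP=e^{\vartheta\cdot s-\psi(\vartheta)}dQ$ and use $\theta=\vartheta+O(|\vartheta|^2)$.

\emph{Model II.} Let $S_0$ be the square-summable sequence with coordinates
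\[
\sqrt{\rho_j}f_j,\qquad\sqrt{\rho_j}g_j,\qquad\sqrt{\rho_j\rho_k}(f_jf_k-\mathbf 1_{j=k}),\qquad\sqrt{\rho_j\rho_k}(g_jg_k-\mathbf 1_{j=k})\qquad(j,k\ge1).
\]
By \eqref{eq:svd}, $\sigma_0:=\sup\|S_0\|$ is finite. Take $S=(1+\sigma_0^{-2})^{1/2}S_0$. Then $|\theta_P|\le\sigma_0\Delta(P)$.

Let $R$ be the law in \eqref{eq:foc}, and let $R'$ be the product of its marginals. Each coordinate of $S_0$ depends on one variable only, so $u:=\int S_0\,dR=\int S_0\,dR'$. Since $P$ is a product law,
\[
G_P(a_P)=\int\log\ell\,dR-\KL(R\|R')-\KL(R'\|P)-\tfrac12(1+\sigma_0^{-2})\|u\|^2 .
\]
By the Gibbs inequality, the first two terms add up to at most
\[
\log\int\ell\,dR'\le\sum_{j\ge1}\rho_j\int f_j\,dR'\int g_j\,dR'\le\tfrac12\|u\|^2 .
\]
By Pinsker's inequality, $\KL(R'\|P)\ge\|u-\int S_0\,dP\|^2/(2\sigma_0^2)$. Hence
\[
G_P(a_P)\le-\frac{\|u\|^2+\|u-\int S_0\,dP\|^2}{2\sigma_0^2}\le-\frac{\Delta(P)^2}4 .
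\]

For (b), put $\mu_j=\int f_j\,dP$ and $\mu_j'=\int g_j\,dP$. Then $\int\ell\,dP=1+\sum_{j\ge1}\rho_j\mu_j\mu_j'$, which equals $1+\frac12\sum_i\rho_i\theta_i^2$ exactly. Next,
\[
\int\ell f_j\,dP=\mu_j+\rho_j\mu_j'+\sum_{k\ge1}\rho_k\mu_k'\int(f_jf_k-\mathbf 1_{j=k})\,dP,
\]
and symmetrically for $g_j$. By the Cauchy--Schwarz inequality, the sequence of last terms has weighted norm $O(\Delta(P)|\theta|)$. The limits of $\int s_is_j\,dP$ follow from the definition of $S_0$. Finally, $\int\ell f_jf_k\,dP=\int f_jf_k\,dP+O(|\theta|)$, the same holds for $g_jg_k$, and
\[
\int\ell f_jg_k\,dP=\mu_j\mu_k'+\sum_{l\ge1}\rho_l\int f_jf_l\,dP\int g_kg_l\,dP\ \longrightarrow\ \rho_j\mathbf 1_{j=k}
\]
by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Lemma~\ref{lem:structure}(a) gives the compensated baseline. For connectivity in Model I, divide the segment from the parameter of $P$ to that of $P_*$ into $r$ equal steps. In Model II, let $\pi_iP$ be the product of the two marginals of $(1-i/r)P+(i/r)P_*$. Consecutive laws then satisfy $d^2\le16/r$. For $i\ge1$ we have $\pi_iP\ge r^{-2}P_*$, so $\KL(Q\|\pi_iP)\le D+2\log r$.
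\end{proof}

\begin{lemma}[Local estimates]\label{lem:local}
Fix $\zeta>0$. Let $P,P'\in\cC$ and $\theta=\theta_P$, and let $R$ be the law with $dR\propto\ell e^{-a\cdot s}dP$. If $\Delta(P)$, $\Delta(P')$ and $|a|_*$ are small enough, then for all $v$ with $|v|_*<\infty$,
\begin{gather}
\log\int\ell e^{-a\cdot s}dP\le\tfrac12\sum_i\big[(1+\rho_i)(\theta_i-a_i)^2-\theta_i^2\big]+\zeta(|\theta|^2+|a|_*^2),\label{eq:l1}\\
\Var_R(v\cdot s)\ge\sum_i(1+\rho_i)v_i^2-\zeta|v|_*^2,\qquad\sum_ic_i\Big|\int s_i^2dR-1-\rho_i\Big|\le\zeta,\label{eq:l2}\\
v\cdot(\theta_P-\theta_{P'})\le d(P,P')\big(\|v\|_2^2+\zeta|v|_*^2\big)^{1/2}.\label{eq:l3}
\end{gather}
\end{lemma}

\begin{proof}
Let $e_{ij}$ be the error in either second-moment limit of Lemma~\ref{lem:structure}(b), or in the resulting limit $\Cov_R(s_i,s_j)\to(1+\rho_i)\mathbf 1_{i=j}$. Then $|e_{ij}|\le K\|s_i\|_\infty\|s_j\|_\infty$. Dominated convergence gives $\sum_{i,j}c_ic_je_{ij}^2\to0$, and hence $|\sum_{i,j}e_{ij}v_iv_j|=o(|v|_*^2)$ uniformly in $v$. This proves the first part of \eqref{eq:l2} and, together with \eqref{eq:hell}, proves \eqref{eq:l3}. The second part of \eqref{eq:l2} also follows by dominated convergence. For \eqref{eq:l1}, note that $|a\cdot s|\le K|a|_*$. Expand $e^{-a\cdot s}$ to second order, insert Lemma~\ref{lem:structure}(b), and use $\log y\le y-1$. The bracket in \eqref{eq:l1} equals $\rho_i\theta_i^2+(1+\rho_i)(a_i^2-2a_i\theta_i)$, so the series converges absolutely.
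\end{proof}

\subsection{Upper bound on the loss}

Write $\ell_w=\prod_{t\le w}\ell(X_t)$. We first construct bets that are valid near $P_*$.

\begin{proposition}\label{prop:local}
Fix a type of drift and $\eps>0$. There is a constant $K_\eps$ with the following property. For every $T\ge3$ there is $\eps_1>0$ and, for all large $w$, a function $F$ on $\cX^w$ with bounded logarithm such that, with $\eta=T/w$ and $\lambda=(1+\eps)/(2\eta^2)$,
\begin{gather}
\E\Big[\ell_wFe^{-\lambda\cE};\ \max_{t\le w}\Delta(P_t)\le\eps_1\Big]\le1\quad\text{for every drift of type }\bullet,\label{eq:p1}\\
\E_Q\log F\ge-T(\Gamma^\bullet+\eps)-K_\eps,\qquad\limsup_{w\to\infty}\E_Q(\log F)_+^2<\infty.\label{eq:p2}
\end{gather}
\end{proposition}

\begin{proof}[Proof for predictable drift]
\emph{Step 1: coefficients.} Take $\eps'\in(0,1/4]$. Let $\rho_i'=\max(\rho_i,0)+\eps'c_i$ and $p_i=p(\rho_i')$. Define, coordinatewise,
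\[
q=\frac{2p}{1+p},\qquad n=\frac{2p(1-p)}{(1+p)^3},\qquad r=\frac{4p^2}{(1+p)^3}+\eps'p,\qquad\kappa=r+n=\frac{2p}{(1+p)^2}+\eps'p .
\]
Since $\rho'=(4p+3p^2+p^3)/(1-p)$, the $p_i$ are bounded away from $1$, and $p_i/c_i$ is bounded above and away from zero. By dominated convergence and \eqref{eq:gpred}, we can fix $\eps'$ so that
\begin{equation}\label{eq:trace}
\tfrac12\sum_ir_i(1+\rho_i)\le\Gamma^\pred+\eps/2 .
\end{equation}
The following identity holds in each coordinate, for all real $\theta$ and $m$:
\[
(1+\rho')\big((1-q)\theta-nm\big)^2-\theta^2+2m(q\theta-rm)+(p\theta-qm)^2=-2\eps'pm^2 .
\]
To check it, use $(1+\rho')(1-q)^2=1-p^2$ for the coefficient of $\theta^2$, and $(1+\rho')n=2p$ for the other two coefficients. Now let $\theta$ and $m$ be sequences, and put $a=q\theta+nm$ and $v=p\theta-qm$. We have $\rho_i'-\rho_i\ge\eps'c_i$, and $1-q_i$ is bounded away from zero. The identity therefore gives
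\begin{equation}\label{eq:riccati}
\sum_i\big[(1+\rho_i)(\theta_i-a_i)^2-\theta_i^2\big]+2m\cdot(q\theta-rm)+\|v\|_2^2\le-c(|\theta|^2+|m|^2).
\end{equation}
Also $|a|_*^2+|v|_*^2\le K(|\theta|^2+|m|^2)$.

\emph{Step 2: the bet.} Let $m_0=0$, $m_t=(1-\eta)m_{t-1}+\eta s(X_t)$ and $m^-=\eta\sum_{t\le w}(1-\eta)^{t-1}s(X_t)$. Define
\[
\log\widetilde F=-\sum_{t\le w}(\kappa m_{t-1})\cdot s(X_t)-\frac1\eta\sum_ip_i\big(4m_{i,w}^2+36(m_i^-)^2\big)-T(\Gamma^\pred+\eps).
\]
Let $\mathcal T=\{\max_t|m_t|\le\eps_1\}$. Set $F=\widetilde F/2$ on $\mathcal T$, and $F=\|\ell\|_\infty^{-w}/2$ elsewhere.

Under $Q$, both $m_{i,t}$ and $m_i^-$ have second moment at most $\eta(1+\rho_i)$. So the first term of $\log\widetilde F$ is a centered martingale with variance $O(T)$. The second term is nonpositive, with mean at least $-40\sum_ip_i(1+\rho_i)$. The bounded differences inequality gives $Q^w(\mathcal T^c)\le we^{-c/\eta}$ for large $w$. Both $\log F$ and $\log\widetilde F$ are $O(w)$. This proves \eqref{eq:p2} for any fixed $\eps_1$.

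\emph{Step 3: validity.} The event $\mathcal T^c$ contributes at most $1/2$ to \eqref{eq:p1}. Write $\theta_t=\theta_{P_t}$. Let $\bar m_t=m_t+(1-\eta)^t\theta_1$, which is the same moving average started at $\theta_1$. Define
\begin{align*}
\Phi(\theta,m)&=\tfrac12\sum_i\big(p_i\theta_i^2-2q_i\theta_im_i+r_im_i^2\big),\\
\xi_t&=\log\ell(X_t)-(\kappa\bar m_{t-1})\cdot s(X_t)+\eta^{-1}\big[\Phi(\theta_t,\bar m_t)-\Phi(\theta_t,\bar m_{t-1})\big].
\end{align*}
Let $a_t$ and $v_t$ be the sequences $a$ and $v$ of Step 1 at $(\theta,m)=(\theta_t,\bar m_{t-1})$. With this abbreviation,
\[
\xi_t=\log\ell(X_t)-a_t\cdot s(X_t)+m\cdot(q\theta-rm)+\frac\eta2\sum_ir_i\big(s_i(X_t)-m_i\big)^2 .
\]
Work on the event $\mathcal T\cap\{\max_t\Delta(P_t)\le\eps_1\}$. There $|\theta|$, $|m|$ and $|a_t|_*$ are $O(\eps_1)$. Choose $\zeta$ small, then $\eps_1$ small, then $w$ large. The last sum above is bounded. By \eqref{eq:l2} and \eqref{eq:trace}, under the law $P_t$ tilted by $\ell e^{-a_t\cdot s}$, the last term has exponential moment at most $e^{\eta(\Gamma^\pred+\eps)}$. Now apply \eqref{eq:l1}. The right side of \eqref{eq:riccati} absorbs all terms that contain $\zeta$, and we obtain
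\begin{equation}\label{eq:step}
\log\E[e^{\xi_t}\mid\cG_{t-1}]+\tfrac12\big(\|v_t\|_2^2+\zeta|v_t|_*^2\big)\le\eta(\Gamma^\pred+\eps).
\end{equation}
The function $\Phi$ is convex in $\theta$, with gradient $v_t$ at $(\theta_t,\bar m_{t-1})$. By \eqref{eq:l3}, for $t\ge2$,
\begin{equation}\label{eq:move}
\frac{\Phi(\theta_t,\bar m_{t-1})-\Phi(\theta_{t-1},\bar m_{t-1})}\eta\le\frac{d(P_{t-1},P_t)^2}{2\eta^2}+\tfrac12\big(\|v_t\|_2^2+\zeta|v_t|_*^2\big).
\end{equation}
Sum the definition of $\xi_t$ over $t$, and use \eqref{eq:norm}, \eqref{eq:step} and \eqref{eq:move}. This gives
\[
\log\ell_w-\sum_t(\kappa m_{t-1})\cdot s(X_t)\le\log\cM+T(\Gamma^\pred+\eps)+\frac{\cE}{2\eta^2}+\frac{\Phi(\theta_1,\theta_1)-\Phi(\theta_w,\bar m_w)+(\kappa\theta_1)\cdot m^-}\eta .
\]
It remains to bound the three boundary terms. Put $Z=\sum_ip_i\theta_{i,1}^2$.
\begin{itemize}
\item Since $4p\le(1+p)^2$, we have $p-2q+r\le p\,(1-\frac3{1+p}+\eps')\le-p/4$. So $\Phi(\theta_1,\theta_1)\le-Z/8$.
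\item Since $q\le2p$ and $T\ge3$, we have $-\Phi(\theta_w,\bar m_w)\le2\sum_ip_i\bar m_{i,w}^2\le4\sum_ip_im_{i,w}^2+Z/16$.
\item Since $\kappa\le3p$, we have $(\kappa\theta_1)\cdot m^-\le Z/16+36\sum_ip_i(m_i^-)^2$.
\end{itemize}
Hence $\ell_w\widetilde Fe^{-\lambda\cE}\le\cM$ on this event, which proves \eqref{eq:p1}.
\end{proof}

For exogenous drift we need an integral form of \eqref{eq:gexo}. Let $\tau(\omega)=(1+\rho)/(1+\omega^2)$. Direct integration, followed by integration by parts, gives
\begin{equation}\label{eq:int}
\gamma^\exo(\rho)=\frac1{2\pi}\int_0^{\sqrt\rho}(\tau-1-\log\tau)\,d\omega=\frac1\pi\int_0^{\sqrt\rho}\frac{\omega^2(\tau-1)}{1+\omega^2}\,d\omega .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:local} for exogenous drift]
\emph{Step 1: the bet.} Use the orthonormal basis $\phi_0(t)=w^{-1/2}$ and $\phi_j(t)=\sqrt{2/w}\cos(\pi j(t-\frac12)/w)$, $1\le j<w$. Denote coefficients in this basis by hats. For real $y_1,\dots,y_w$,
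\[
\eta^{-2}\sum_{t<w}(y_{t+1}-y_t)^2=\sum_j\tilde x_j\hat y_j^2,\qquad\tilde x_j:=4\eta^{-2}\sin^2\frac{\pi j}{2w}.
\]
The $\tilde x_j$ increase with $j$, and $\tilde x_j\to x_j:=(\pi j/T)^2$ as $w\to\infty$. Let $I$ be the finite set of pairs $(i,j)$ with $j\ge1$ and $\rho_i>x_j$. For these pairs, put $\tau_{ij}=(1+\rho_i)/(1+x_j)$ and $k_{ij}=(\tau_{ij}-1)/(1+\rho_i)$. With $Y_{ij}=\sum_t\phi_j(t)s_i(X_t)$, define
\[
\log F=-\frac12\sum_I\big(k_{ij}Y_{ij}^2-\log\tau_{ij}\big)-K_0\sum_ic_iY_{i0}^2-1 .
\]
This is bounded above uniformly in $w$. We have $\E_QY_{ij}^2=1+\rho_i$, and the first integrand in \eqref{eq:int} is decreasing. Comparing the sum over $j$ with the integral gives \eqref{eq:p2}.

\emph{Step 2: tilting.} It suffices to prove \eqref{eq:p1} for deterministic paths with $\max_t\Delta(P_t)\le\eps_1$. Let $\theta_t=\theta_{P_t}$ and $b_i=K_0c_i/(1+K_0c_i)$. Define $a_t$ through its coefficients:
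\[
\hat a_{i0}=b_i\hat\theta_{i0},\qquad\hat a_{ij}=(1-1/\tau_{ij})\hat\theta_{ij}\ \text{ on }I,\qquad\hat a_{ij}=0\ \text{ otherwise}.
\]
Then $|\hat a_{ij}|\le K_0c_i|\hat\theta_{ij}|$. Only boundedly many frequencies are used, so $|a_t|_*=O(\eps_1)$ uniformly in $w$. Let $\widetilde\E$ denote expectation under the product of the laws proportional to $\ell e^{-a_t\cdot s}dP_t$. We have $\sum_ta_t\cdot s(X_t)=\sum_{i,j}\hat a_{ij}Y_{ij}$. Complete the squares in the $Y_{ij}$, and use \eqref{eq:l1} and Parseval's identity. For suitable constants $y_{ij}$, this gives
\begin{equation}\label{eq:tilt}
\E[\ell_wF]\le\exp\Big\{\frac12\sum_{i,j}(u_{ij}+K\zeta c_i)\hat\theta_{ij}^2\Big\}\cdot\Big[e^{-1}\prod_I\tau_{ij}^{1/2}\ \widetilde\E\,e^{-\frac12\sum_Ik_{ij}(Y_{ij}-y_{ij})^2}\Big].
\end{equation}
The coefficients $u_{ij}$ are as follows. On $I$,
\[
u_{ij}=\frac{1+\rho_i}{\tau_{ij}^2}-1+\frac{(1-1/\tau_{ij})^2}{k_{ij}}=x_j .
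\]
For the other pairs with $j\ge1$, $u_{ij}=\rho_i$. Thus $u_{ij}=\min(\rho_i,x_j)$ for all $j\ge1$. Finally,
\[
u_{i0}=(1+\rho_i)(1-b_i)^2-1+\frac{b_i^2}{2K_0c_i}\le-\frac{b_i}2 .
\]

\emph{Step 3: the first factor.} For small $\zeta$, the terms with $j=0$ are nonpositive. Apply \eqref{eq:l3} with $v_i=(\theta_{i,t+1}-\theta_{i,t})/(1+\zeta/c_i)$, and sum over $t$. This gives
\[
\sum_{i,j}\frac{\tilde x_j\hat\theta_{ij}^2}{1+\zeta/c_i}\le\frac{\cE}{\eta^2}.
\]
Let $\bar x=\max(x_1,\sup_i\rho_i)$. For small $\zeta$ and large $w$, uniformly in $i$ and $j\ge1$,
\[
(u_{ij}+K\zeta c_i)(1+\zeta/c_i)\le\min(\bar x,x_j)+O(\zeta)\le(1+\eps)\tilde x_j .
\]
So the first factor in \eqref{eq:tilt} is at most $e^{\lambda\cE}$.

\emph{Step 4: the second factor.} Let $g_{ij}\sim N(0,k_{ij})$, $(i,j)\in I$, be independent. By the formula for the Gaussian characteristic function, the expectation in \eqref{eq:tilt} is at most
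\[
\E_g\prod_t\big|\widetilde\E\,e^{\mathrm i\,z_t\cdot s(X_t)}\big|,\qquad z_{i,t}:=\sum_{j:\,(i,j)\in I}g_{ij}\phi_j(t).
\]
Here $|z_t|_*\le K\|g\|_2/\sqrt w$. Any bounded real random variable $\xi$ satisfies $|\E e^{\mathrm i\xi}|^2\le1-\Var\,\xi+\|\xi\|_\infty^4$. By \eqref{eq:l2}, the product is therefore at most
\[
\min\Big\{1,\ \exp\Big(-\tfrac12\sum_I(1+\rho_i)g_{ij}^2+K\zeta\|g\|_2^2+K\|g\|_2^4/w\Big)\Big\}.
\]
This bound does not depend on the path. As $\zeta\to0$ and $w\to\infty$, its mean tends to $\prod_I\tau_{ij}^{-1/2}$. So the second factor in \eqref{eq:tilt} is at most one for small $\zeta$ and large $w$.
\end{proof}

\begin{proof}[Proof of the upper bound on the loss in Theorem~\ref{thm:main}]
Fix $\eps$ and $T$, and take $F$, $\eps_1$ and $\lambda$ from Proposition~\ref{prop:local}. Note that $\lambda$ is a fixed multiple of $w^2$. We must handle paths that leave the neighborhood of $P_*$. Run \eqref{eq:h} with the map $S$ of Lemma~\ref{lem:structure} and with the faster rate $w^{-3/4}$ in place of $\eta$. Set
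\[
H=\exp\Big(w^{3/4}+\sum_{t\le w}h_t\Big),\qquad E=\tfrac12\,\ell_w\min(F,H).
\]
By \eqref{eq:path}, \eqref{eq:norm} and Lemma~\ref{lem:structure}(a), every drift satisfies, for large $w$,
\[
\ell_wHe^{-\lambda\cE}\le\cM\exp\Big(Kw^{3/4}-\tfrac12\lambda\cE-c\sum_t\Delta(P_t)^2\Big).
\]
Suppose that $\max_t\Delta(P_t)>\eps_1$. Then either $\Delta(P_t)\ge\eps_1/2$ for all $t$, or $\cE\ge\eps_1^2/(4w)$. In both cases the exponent is negative for large $w$. Together with \eqref{eq:p1}, this gives $\E[Ee^{-\lambda\cE}]\le1$.

Under $Q$, we have $\sum_th_t\ge-\frac12\sigma^2w^{1/4}-|\sum_t\langle m_{t-1},S_t\rangle|$, and the martingale on the right has variance $O(w^{1/4})$. So $\xi:=(\log F-\sum_th_t)_+$ satisfies $\E_Q\xi^2=O(w^{1/2})$. It follows that
\[
\E_Q(\log F-\log H)_+=\E_Q(\xi-w^{3/4})_+\le\E_Q\xi^2/w^{3/4}\to0 .
\]
Lemma~\ref{lem:tools}(c) and \eqref{eq:p2} now give, for all large $w$, all $\delta$ and all $B\ge0$,
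\[
D-D_\delta^\bullet(Q)\le\frac{T(\Gamma^\bullet+\eps)+K_\eps+1}w+\frac{(1+\eps)w^2\delta^2}{2T^2}.
\]
Take $w=\lceil yT\delta^{-2/3}\rceil$ with $y>0$. Let $\delta\to0$, then $T\to\infty$, then $\eps\to0$. We obtain
\[
\limsup_{\delta\to0}\frac{D-D_\delta^\bullet(Q)}{\delta^{2/3}}\le\inf_{y>0}\Big(\frac{\Gamma^\bullet}y+\frac{y^2}2\Big)=\tfrac32(\Gamma^\bullet)^{2/3}.\qedhere
\]
\end{proof}

\subsection{Lower bound on the loss}

If no $\rho_i$ is positive, the lower bound is $D_\delta^\bullet(Q)\le D$, which is part of Proposition~\ref{prop:rate}. Otherwise fix a nonempty finite set of indices with $\rho_i>0$. In this subsection, vectors and sums over $i$ use these indices only. The next lemma lets nature use a hint about the data, at a price equal to its mutual information with them.

\begin{lemma}\label{lem:hint}
Let $B>0$. For each small $\eta>0$, put $w=\lceil\eta^{-5/4}\rceil$ and $T=w\eta$. Let $X=(X_1,\dots,X_w)$ be iid from $Q$, and let $U$ be a random vector defined jointly with $X$. Let $\vartheta_t$ be Borel functions of $(U,X_1,\dots,X_{t-1})$, with $\vartheta_0=\vartheta_w=0$. Put
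\[
A_1=\sum_t\vartheta_t\cdot s(X_t),\qquad A_2=\sum_t\|\vartheta_t\|_2^2,\qquad A_3=\eta^{-2}\sum_t\|\vartheta_t-\vartheta_{t-1}\|_2^2 .
\]
Suppose that, as $\eta\to0$, each $A_l/T$ converges in $L^1$ to a constant $a_l$, with $a_3>0$, and that the mutual information satisfies $\mathrm I(U;X)\le(a_0+o(1))T$. Then
\[
\liminf_{\delta\to0}\frac{D-D_\delta^\pred(Q)}{\delta^{2/3}}\ge\frac{a_1-a_2/2-a_0}{a_3^{1/3}} .
\]
If the $\vartheta_t$ depend on $U$ only, the same bound holds for $D_\delta^\exo(Q)$.
\end{lemma}

\begin{proof}
Fix $\eps>0$, and define $\eta$ by $\delta^2=(1+\eps)^2a_3\eta^3$. Call a path with $\vartheta_0=\vartheta_w=0$ \emph{cheap} if $\sum_t\|\vartheta_t-\vartheta_{t-1}\|_2^2\le w\delta^2/(1+\eps)$. Along a cheap path, $\|\vartheta_t\|_2\le w\delta\to0$. The Fisher information of $P_\vartheta$ at $0$ is the identity. So for small $\delta$, the laws $P_{\vartheta_t}$ belong to $\cC$, and
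\[
\psi(\vartheta_t)\le\tfrac{1+\eps}2\|\vartheta_t\|_2^2,\qquad\sum_td(P_{\vartheta_{t-1}},P_{\vartheta_t})^2\le w\delta^2 .
\]
A window contains at most two incomplete blocks, and $2w\delta^2\le B$ for small $\delta$. Hence any concatenation of cheap paths is admissible.

For each value $u$ of the hint, define a drift as follows. At time $t$, move to $\vartheta_t(u,X_1,\dots,X_{t-1})$ if the resulting path can still be completed to a cheap one. At the first failure, return instead from the current point to $0$ along a straight line, at constant speed, arriving at time $w$. This return is the least costly completion, so the path played is always cheap. It equals the prescribed path whenever the latter is cheap. If the $\vartheta_t$ depend on $u$ only, it is deterministic. Add a hint $\emptyset$ that plays the zero path. Let $\Lambda_u(x)$ be the log-density, with respect to $P_*^w$, of the data law generated by the hint $u$.

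Let $\mathcal A=\{A_3\le(1+\eps)a_3T\}$. This is the event that the prescribed path is cheap, and its probability tends to one. Put $U'=U$ on $\mathcal A$, and $U'=\emptyset$ otherwise. Then $\mathrm I(U';X)\le\mathrm I(U;X)+\log2$. Let $\Pi$ be the law of $U'$. Let $R$ be the data law obtained by drawing $u$ from $\Pi$ and then running its drift. The Gibbs inequality, applied conditionally on $X$, gives
\[
\E\log\int e^{\Lambda_u(X)}\Pi(du)\ge\E\Lambda_{U'}(X)-\mathrm I(U';X)\ge\E\big[A_1-\tfrac{1+\eps}2A_2;\ \mathcal A\big]-\mathrm I(U;X)-\log2 .
\]
The left side equals $wD-\KL(Q^w\|R)$. By Lemma~\ref{lem:tools}(b),
\[
D-D_\delta^\bullet(Q)\ge\eta\big(a_1-\tfrac{1+\eps}2a_2-a_0-o(1)\big).
\]
Let $\delta\to0$ and then $\eps\to0$.
\end{proof}

We use the following elementary bound twice. If the coordinates of $\xi$ are independent and centered, with uniformly bounded fourth moments, then $\Var(\xi^\top A\xi)\le K\|A\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

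\begin{proof}[Proof of the lower bound for predictable drift, $B>0$]
Let $p_i=p(\rho_i)$, $\kappa_i=2p_i/(1+p_i)^2$ and $\chi_t=\min\{1,\eta t,\eta(w-t)\}$. Consider the ideal path
\[
\vartheta^\circ_{i,t}=\chi_t\kappa_i\eta\Big(\sum_{u<t}e^{-\eta(t-u)}s_i(X_u)+W_{i,t}\Big),\qquad W_{i,t}=\sum_{u=t}^we^{-p_i\eta(u-t)}s_i(X_u).
\]
The term $W_{i,t}$ looks ahead, but it obeys the forward recursion
\begin{equation}\label{eq:expand}
W_{i,t+1}=e^{p_i\eta}\big(W_{i,t}-s_i(X_t)\big).
\end{equation}
Let $U_i$ be $W_{i,1}$ rounded to a multiple of $w^{-2}e^{-p_iT}$. It takes at most $Kw^3e^{p_iT}$ values, and $\log w=o(T)$. So we may take $a_0=\sum_ip_i$. Define $\vartheta_t$ like $\vartheta_t^\circ$, but with \eqref{eq:expand} started at $U_i$. Then $\vartheta_t$ is a function of $(U,X_1,\dots,X_{t-1})$. It differs from $\vartheta_t^\circ$ by $O(\eta w^{-2})$, which does not affect the limits of $A_l/T$.

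For fixed $i$, the ideal path is the image of the vector $(s_i(X_u))_u$ under the matrix with entries $\chi_t\,\eta\,b(\eta(t-u))$. Here $b(y)=\kappa_ie^{-y}$ for $y\ge0$, and $b(y)=\kappa_ie^{p_iy}$ for $y\le0$. The function $b$ is continuous at $0$. So these entries, and their differences in $t$ divided by $\eta$, are bounded by $K\eta e^{-p_i\eta|t-u|}$. Both matrices therefore have operator norm $O(1)$ and squared Frobenius norm $O(T)$. It follows that $\Var A_l=O(T)$.

The means are Riemann sums, and the two ends of the block contribute $O(1)$. Using $1+\rho_i=(1+p_i)^3/(1-p_i)$, the contributions of index $i$ to $a_1$, $a_2$ and $a_3$ are
\[
(1+\rho_i)b(0)=\frac{2p_i(1+p_i)}{1-p_i},\qquad(1+\rho_i)\int b^2=\frac{2p_i}{1-p_i},\qquad(1+\rho_i)\int(b')^2=\frac{2p_i^2}{1-p_i}.
\]
Hence $a_3=\sum_i\gamma^\pred(\rho_i)$ and $a_1-a_2/2-a_0=\frac32a_3$. Lemma~\ref{lem:hint} gives the lower bound $\frac32a_3^{2/3}$. Now let the finite set of indices increase to $\{i:\rho_i>0\}$.
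\end{proof}

\begin{proof}[Proof of the lower bound for exogenous drift, $B>0$]
Let $\phi_j(t)=\sqrt{2/w}\sin(\pi jt/w)$ for $1\le j<w$. These vectors are orthonormal and vanish at $t=0$ and $t=w$. Their difference vectors are orthogonal, with squared norms $4\sin^2(\pi j/(2w))$. Define $x_j$, $I$, $\tau_{ij}$, $k_{ij}$ and $Y_{ij}$ as in the upper bound, now with this basis and with the present $T$. For $(i,j)\in I$, take standard normal variables $N_{ij}$, independent of each other and of $X$, and set
\[
U_{ij}=k_{ij}Y_{ij}+\sqrt{k_{ij}}\,N_{ij},\qquad\vartheta_{i,t}=\sum_{j:\,(i,j)\in I}U_{ij}\phi_j(t).
\]
Then $\E U_{ij}Y_{ij}=\tau_{ij}-1$ and $\E U_{ij}^2=k_{ij}\tau_{ij}=(\tau_{ij}-1)/(1+x_j)$. The Gaussian law maximizes entropy at a given variance, so $\mathrm I(U;X)\le\frac12\sum_I\log\tau_{ij}$. Moreover,
\[
A_1=\sum_IU_{ij}Y_{ij},\qquad A_2=\sum_IU_{ij}^2,\qquad A_3=(1+o(1))\sum_Ix_jU_{ij}^2 .
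\]
For each $i$, these are quadratic forms of rank $O(T)$ and bounded operator norm in the variables $s_i(X_t)$ and $N_{ij}$. Their variances are thus $O(T)$. The means are Riemann sums with mesh $\pi/T$. The contributions of index $i$ to $a_0$, $a_1$, $a_2$ and $a_3$ are the integrals over $[0,\sqrt{\rho_i}]$, with respect to $d\omega/\pi$, of
\[
\tfrac12\log\tau,\qquad\tau-1,\qquad\frac{\tau-1}{1+\omega^2},\qquad\frac{\omega^2(\tau-1)}{1+\omega^2}.
\]
So $a_1=a_2+a_3$, and \eqref{eq:int} gives $a_1/2-a_0=a_3=\sum_i\gamma^\exo(\rho_i)$. Again $a_1-a_2/2-a_0=\frac32a_3$, and we conclude as before.
\end{proof}

This proves \eqref{eq:main}. The statement about delays follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:models}.

\begin{proof}[Proof of the lower bound for $B=0$]
Take an index with $\rho_i>0$. Let $R$ be the equal mixture of the data laws of the two paths $\vartheta_{i,t}=\pm\eps\sqrt{2/w}\sin(\pi t/w)$. If $w=\lceil K\delta^{-2/3}\rceil$ with $K$ large, their concatenations obey the speed limit $\delta$. The normalizers along either path add up to $\eps^2/2+o(1)$. Since $\log\cosh y\ge y^2/2-y^4/12$,
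\[
wD-\KL(Q^w\|R)\ge\E_Q\log\cosh(\eps Y_{i1})-\eps^2/2-o(1)\ge\rho_i\eps^2/2-O(\eps^4)-o(1).
\]
Fix a small $\eps$ and apply Lemma~\ref{lem:tools}(b). The upper bound on the loss was proved for all $B\ge0$.
\end{proof}

\subsection{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Both functions tend to zero as $\rho\to0$. Write $\sqrt\rho=\tan\varphi$. By \eqref{eq:gexo},
\[
(\gamma^\exo)'(\rho)=\frac{\varphi-\sin\varphi\cos\varphi}{2\pi}>0 .
\]
By \eqref{eq:gpred} and the equation for $p=p(\rho)$,
\[
(\gamma^\pred)'(\rho)=\frac p{(1+p)^2}=\frac14\Big(1-\frac{1-p^2}{1+\rho}\Big)\ge\frac{\sin^2\varphi}4 .
\]
The function $\frac\pi2\sin^2\varphi-\varphi+\sin\varphi\cos\varphi$ vanishes at $0$ and at $\pi/2$. Its derivative $\sin\varphi\,(\pi\cos\varphi-2\sin\varphi)$ is first positive and then negative. So the function is positive in between, and $(\gamma^\pred)'>(\gamma^\exo)'$. The expansions follow from $p(\rho)\sim\rho/4$ and the Taylor series of $\arctan$.
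\end{proof}

\begin{proof}[Verification of \eqref{eq:svd} for smooth densities]
Let $Q$ have a positive $C^\infty$ density on a product of closed cubes of dimension at most $k$. Polynomial approximation of $\ell$ shows that $\rho_j$ decays faster than any power of $j$. We have $f_j(y)=\rho_j^{-1}\int\ell(y,z)g_j(z)\,Q_Z(dz)$. So the Sobolev norm of order $2k$ of $f_j$ is $O(1/\rho_j)$, while its $L^2$ norm is $O(1)$. The Gagliardo--Nirenberg inequality gives $\|f_j\|_\infty=O(\rho_j^{-1/4})$, and the same holds for $g_j$. The second series in \eqref{eq:svd} is therefore $O(\sum_j\rho_j^{1/2})$, which is finite. The expansion converges uniformly, and it equals $\ell$ everywhere by continuity.
\end{proof}

\end{document}
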